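\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cb}{C_{si@both}}

\title{High-SNR Capacity of the Batteryless Energy Harvesting AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the AWGN channel whose transmitter harvests energy and has no battery, so that each symbol obeys a random amplitude constraint. The transmitter sees the constraints causally and the receiver does not see them. We determine the high-SNR capacity, up to a vanishing error, for every i.i.d.\ arrival law whose nonzero part has an integrable logarithm. It is achieved by Shannon strategies that consist of a random sign and a uniformly dithered integer lattice passed through a compander. For $M$ positive energy levels, an optimal compander is convex and has at most $2M-1$ linear pieces. The limiting loss relative to a receiver that knows the arrivals is at most $\log_2(e/2)\approx0.4427$ bits, and no smaller constant holds for all laws. The same bound holds at finite SNR if every arrival is at least $12$ times the noise variance, and a bound of $0.74$ bits holds at every SNR. These two finite-SNR bounds extend to stationary ergodic arrivals. Finally, for finitely many and at least two positive levels, knowing blocks of $L$ i.i.d.\ arrivals in advance reduces the high-SNR loss to $(\log L)/(2L)+O(1/L)$.
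\end{abstract}

\section{Introduction}

A transmitter that harvests energy and cannot store it must pay for each code symbol with the energy that arrives in that channel use. It learns this amount just before it chooses the symbol. The receiver is never told. We ask how fast such a transmitter can communicate, which signals it should use, and how much is lost because the receiver does not know the arrivals.

We use the model of Ozel and Ulukus \cite{OU11}:
\begin{align}
Y_k=X_k+N_k,\qquad |X_k|\le A_k=\sqrt{E_k},\qquad k=1,\ldots,n. \label{model}
\end{align}
The noise is i.i.d.\ standard Gaussian. The arrivals $E_k$ are independent of the noise and the message, and are i.i.d.\ unless we say otherwise. The input $X_k$ depends on the message and on $E_1,\ldots,E_k$. The arrivals need not have a finite alphabet; we assume throughout that $\Ex\log(1+A)<\infty$. Logarithms are natural, and
\begin{align*}
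\kappa=\sqrt{2/(\pi e)},\qquad h_N=\tfrac12\log(2\pi e),\qquad\text{so that}\quad \log(\kappa a)=\log(2a)-h_N .
\end{align*}

For a constant constraint $a$, Smith \cite{Smith} showed that the optimal input is discrete, and the capacity is $\log(\kappa a)+o(1)$ as $a\to\infty$. For a random constraint with $M$ values, \cite{OU11} used the strategies of Shannon \cite{Shannon} to write the capacity as a maximum over distributions on an $M$-dimensional box. That paper studied the support of the maximizer, and compared the capacity numerically, for on-off arrivals, with the capacities for an informed receiver and for an unlimited battery \cite{OU12}; see also the survey \cite{survey}. The maximum over the box does not show how the capacity depends on the arrival law. We do not use any property of its maximizer.

A general way to handle an uninformed receiver is to subtract the entropy of the state from the rate of an informed one \cite{Jafar}. For finite batteries, this idea and a suitable power control policy give the capacity within $2.58$ bits for Bernoulli arrivals \cite{DFO} and within $3.85$ bits for i.i.d.\ arrivals \cite{SNO}. In those papers all energy passes through the battery, so (\ref{model}) is not a special case. For (\ref{model}), the entropy penalty is infinite when the arrivals are continuous. Rounding the arrivals first does not give a uniform bound, because either the entropy or the rounding loss grows with their dynamic range. To our knowledge, neither the high-SNR capacity of (\ref{model}) for general arrivals nor the worst-case loss in that regime has been determined before.

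In this paper, we prove the following.
\begin{enumerate}
\item \emph{High-SNR capacity.} Scale the amplitudes by $\lambda\to\infty$. If $A>0$ and $\Ex|\log A|<\infty$, the capacity is
\begin{align}
\log\lambda-h_N+\sup_{u}\ \Ex\Big[\sup_{z:\,u(z)\le A}\int_{z-1}^{z}\log\big(2u'(s)\big)\,ds\Big]+o(1), \label{headline}
\end{align}
where $u$ ranges over nonnegative, increasing, piecewise smooth functions of one variable. We also allow an atom at $A=0$. For finite alphabets we construct an optimal $u$ (Theorems \ref{finite} and \ref{general}).
\item \emph{The worst-case loss.} For these laws, the limiting loss relative to an informed receiver is at most $\log(e/2)$, or about $0.4427$ bits. This constant is the best possible. The loss is zero exactly for constant and on-off arrivals (Theorem \ref{loss}).
\item \emph{Finite SNR.} The capacity lies between $\Ex\log(1+\kappa A)$ and this quantity minus $0.74$ bits. If $E\ge12$ almost surely, $0.74$ bits can be replaced by the sharp constant $\log(e/2)$. Both bounds hold for stationary ergodic arrivals (Theorem \ref{allsnr}).
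\item \emph{Lookahead.} For a finite alphabet of at least two positive levels, advance knowledge of blocks of $L$ arrivals leaves a high-SNR loss of $(\log L)/(2L)+O(1/L)$ (Theorem \ref{look}).
\end{enumerate}

Our strategies send the largest affordable point of a randomly shifted and warped lattice. Moving the output onto a lattice, so that the receiver need not learn the state, is the idea behind the concentration scheme of Willems \cite{Willems} and the lattice strategies of Erez, Shamai and Zamir \cite{ESZ}. The latter found a high-SNR loss of $\frac12\log(\pi e/6)$ for strong additive interference known causally, and $\log(e/2)$ is its counterpart for amplitude constraints. The closest scheme to ours is the modulo encoding of Tutuncuoglu, Ozel, Yener and Ulukus \cite{TOYU} for a noiseless timing channel. Companding goes back to Bennett \cite{Bennett}. Our main task is to prove that this one-parameter family of strategies is optimal among all Shannon strategies, whatever the arrival law.

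\section{Amplitude Constraints and Shannon Strategies}

\subsection{Known Capacities}

Let $C_{Sm}(a)$ be the capacity under the constant constraint $a$. It satisfies
\begin{align}
\log(\kappa a)\le C_{Sm}(a)\le\log(1+\kappa a). \label{mck}
\end{align}
The lower bound follows from a uniform input and $h(Y)\ge h(X)$. The upper bound is due to McKellips \cite{McK}; see \cite{TKB} for a proof.

If both ends see the arrivals, the capacity is $\Cb(A)=\Ex\,C_{Sm}(A)$. This is an upper bound for every stationary arrival process, even with feedback and with all arrivals known in advance at both ends. Indeed, the message $W$ satisfies $I(W;Y^n|A^n)\le\sum_kI(X_k;Y_k|A^n,Y^{k-1})\le n\,\Ex\,C_{Sm}(A)$.

If only the transmitter sees the arrivals, and causally, the capacity is \cite{Shannon,OU11}
\begin{align}
C(A)=\sup I(T;Y). \label{sh}
\end{align}
The supremum is over random strategies $T$ independent of $(A,N)$ and maps $X=x(T,A)$ with $|X|\le A$. No finiteness is needed for (\ref{sh}): the converse takes $T_k=(W,A^{k-1},N^{k-1})$, and achievability is the coding theorem for the memoryless channel from $T$ to $Y$.

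We obtain all our lower bounds from the following standard threshold decoding bound. It holds equally for vector symbols.

\begin{lemma}\label{metric}
Fix $T$ and $x(\cdot,\cdot)$ as in (\ref{sh}). Let $r(t,y)\ge0$ satisfy $\Ex\,r(T,y)\le1$ for every $y$, and let $\xi=\xi(T,A,N)\le\log r(T,Y)$ be integrable. Then $I(T;Y)\ge\Ex\xi$. Every rate below $\Ex\xi$ is achievable for any stationary ergodic arrival process with the same marginal law.
\end{lemma}
\begin{IEEEproof}
The first claim is the Donsker--Varadhan inequality, since $r$ has mean at most one under $P_T\times P_Y$. For the second, let $R+\epsilon<\Ex\xi$ and draw $e^{nR}$ codewords with i.i.d.\ entries distributed as $T$. Decode to the unique codeword with $\sum_k\log r(T_k,Y_k)\ge n(R+\epsilon)$. By Markov's inequality, a wrong codeword passes this test with probability at most $e^{-n(R+\epsilon)}$. The right one passes with probability tending to one, because $(T_k,A_k,N_k)$ is stationary and ergodic.
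\end{IEEEproof}

\subsection{Companded Lattice Strategies}

A \emph{compander} is a continuous increasing function $u$ from an interval $\mathcal Z\subset\mathbb R$ into $[0,\infty)$. We require that on each compact subinterval it is piecewise $C^1$, with $u'$ bounded away from zero. A \emph{window} is an interval $[z-1,z]\subset\mathcal Z$.

Assign a window $[z(a)-1,z(a)]$ measurably to each amplitude $a$ that can occur. Let $T=(S,\Theta)$, where $S$ is a fair sign and $\Theta$ is independent and uniform on $[0,1)$. On seeing $A$, the transmitter finds the unique point $Z$ of $\Theta+\mathbb Z$ in $(z(A)-1,z(A)]$ and sends
\begin{align}
X=S\min\{u(Z),A\}. \label{scheme}
\end{align}

\begin{lemma}\label{ach}
Let $\sigma>0$ and suppose that $u(z(a))\le a+2\sigma$ for all $a$. Put
\begin{align}
R(a)=\int_{z(a)-1}^{z(a)}\Big[\log\big(2u'(s)\big)-\frac{(u(s)-a)_+^2}{2\sigma^2}\Big]ds-\frac12\log(2\pi\sigma^2)-\frac1{2\sigma^2}. \label{Ra}
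\end{align}
Then the strategy (\ref{scheme}) has $I(T;Y)\ge\Ex R(A)$. Rates below $\Ex R(A)$ are also achievable for stationary ergodic arrivals.
\end{lemma}
\begin{IEEEproof}
Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and define
\begin{align*}
r(T,y)=\sum_{s\in(\Theta+\mathbb Z)\cap\mathcal Z}2u'(s)\,\phi_\sigma\big(y-Su(s)\big).
\end{align*}
Averaging over $T$ and substituting $x=\pm u(s)$ gives $\Ex\,r(T,y)=\int_{|x|\in u(\mathcal Z)}\phi_\sigma(y-x)\,dx\le1$. Let $\xi$ be the logarithm of the term $s=Z$ at $y=Y$. Given $A=a$, the point $Z$ is uniform on the window, and $Y-Su(Z)=N-S(u(Z)-a)_+$. Hence $\Ex[\xi|A=a]=R(a)$.

By Jensen's inequality, $\Ex[\log(1+2u'(Z))|A]\le\log(1+2A+4\sigma)$, so $\xi_+$ is integrable. Thus either $\Ex R(A)=-\infty$ or Lemma \ref{metric} applies.
\end{IEEEproof}

At high SNR we will not need the clipping in (\ref{scheme}). Define
\begin{align}
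\rho_u(a)=\sup\Big\{\int_{z-1}^z\log\big(2u'(s)\big)\,ds:\ [z-1,z]\subset\mathcal Z,\ u(z)\le a\Big\},
\end{align}
with $\sup\emptyset=-\infty$. This function is nondecreasing, and $\rho_u(a)\le\log(2a)$ by Jensen's inequality. For $A>0$ with $\Ex|\log A|<\infty$, let
\begin{align}
J(A)=\sup_u\Ex\rho_u(A),\qquad G(A)=\Ex\log(2A)-J(A).
\end{align}
Then $J$ is monotone in $A$, $J(\lambda A)=J(A)+\log\lambda$, and $G$ is scale invariant. The compander $u(z)=e^{2z}$ has $\rho_u(a)=\log(4a/e)$. Therefore
\begin{align}
0\le G(A)\le\log(e/2). \label{Gbound}
\end{align}
Now take $\sigma=1$ in Lemma \ref{ach}, with windows that come within $\epsilon$ of $\rho_u(a)$. They can be chosen from a countable set, and hence measurably. Letting $\epsilon\to0$, we get
\begin{align}
C(\lambda A)\ge\log\lambda+J(A)-h_N\qquad\text{for every }\lambda>0. \label{lower}
\end{align}

\section{Capacity at High SNR}

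We show that (\ref{lower}) is tight as $\lambda\to\infty$. We first derive a family of upper bounds. We then build a compander from the best of them, and finally pass from finite alphabets to general laws.

\subsection{An Upper Bound for All Strategies}

We allow vector inputs here, for use in Section \ref{seclook}. Let the state $K$ take finitely many values $i\in\mathcal I$, with probabilities $p_i>0$. In state $i$ the input lies in a compact set $\mathcal X_i\subset\mathbb R^L$ of positive volume. The output is $Y=X+N/\lambda$, with $N$ standard Gaussian in $\mathbb R^L$. Let $\Gamma(\lambda)$ be the supremum of $I(T;Y)$ over Shannon strategies.

For $w\in\mathbb R^{\mathcal I}$ and nonempty $B\subset\mathcal I$, put
\begin{align*}
P(B)=\sum_{i\in B}p_i,\qquad \bar w(B)=\frac1{P(B)}\sum_{i\in B}p_iw_i,\qquad v(B)=\log P(B)+\bar w(B).
\end{align*}
Let $f_w(x)$ be the maximum of $e^{v(B)}$ over nonempty $B\subset\{i:x\in\mathcal X_i\}$, and let it be zero if there is no such $B$.

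\begin{lemma}\label{conv}
For every $w$,
\begin{align}
\limsup_{\lambda\to\infty}\big[\Gamma(\lambda)-L(\log\lambda-h_N)\big]\le\log\int f_w(x)\,dx-\sum_ip_iw_i .
\end{align}
\end{lemma}
\begin{IEEEproof}
We use the duality bound $I(T;Y)\le\sup_tD(P_{Y|T=t}\|q)$, valid for any density $q$ (see, e.g., \cite{LM}). Fix $\delta>0$. Define $f^\delta$ in the same way as $f_w$, with each $\mathcal X_i$ replaced by its closed $|\mathcal I|\delta$-neighborhood. Let
\begin{align*}
q=(f^\delta+\delta\phi)/V_\delta,\qquad V_\delta=\delta+\int f^\delta,
\end{align*}
where $\phi$ is the standard Gaussian density on $\mathbb R^L$. The sets $\mathcal X_i$ are compact, so $V_\delta\to\int f_w$ as $\delta\to0$.

Fix a strategy $t=(t_i)$ with $t_i\in\mathcal X_i$, so that $Y=t_K+N/\lambda$. Join $i$ and $i'$ when $|t_i-t_{i'}|\le\delta$, and let $B_K$ be the connected component of $K$. The event $\Omega=\{|N|<\lambda\delta/2\}$ is independent of $K$, and its probability tends to one. All $o(1)$ terms below are uniform in $t$.

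On $\Omega$, any point $t_i$ nearest to $Y$ has $i\in B_K$. By Fano's inequality,
\begin{align}
h(Y)=h(Y|K)+I(K;Y)\ge L(h_N-\log\lambda)+H(B_K)-o(1). \label{c1}
\end{align}
Also on $\Omega$, the output is within $|\mathcal I|\delta$ of $t_i$ for every $i\in B_K$, so $f^\delta(Y)\ge e^{v(B_K)}$. Off $\Omega$, we bound $-\log q(Y)$ by a constant plus $|Y|^2/2$, which contributes $o(1)$. Since $\Ex\,v(B_K)=-H(B_K)+\sum_ip_iw_i$, we get
\begin{align}
\Ex[-\log q(Y)]\le\log V_\delta+H(B_K)-\sum_ip_iw_i+o(1). \label{c2}
\end{align}
The divergence equals $\Ex[-\log q(Y)]-h(Y)$, and $H(B_K)$ cancels between (\ref{c1}) and (\ref{c2}). Let $\lambda\to\infty$ and then $\delta\to0$.
\end{IEEEproof}

\subsection{Finitely Many Energy Levels}

Let $A$ take the values $0<a_1<\cdots<a_M$ with probabilities $p_i>0$, and put $a_0=0$. We call $\{a_{j-1}<|x|\le a_j\}$ the $j$th \emph{ring}. Its length is $\ell_j=2(a_j-a_{j-1})$, and it is available in the states $j,\ldots,M$. Write $[j,k]=\{j,\ldots,k\}$. The integral in Lemma \ref{conv} is then
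\begin{align}
V(w)=\sum_{j=1}^M\ell_j\max_{\emptyset\ne B\subset[j,M]}e^{v(B)}. \label{Vw}
\end{align}

\emph{Step 1: the optimality conditions.} The function $V(w)-\sum_ip_iw_i$ is convex. It is at least $\sum_ip_i(\ell_1e^{w_i}/M-w_i)$, so it has a minimizer. Fix a minimizer $w$. Adding a constant $c$ to every $w_i$ multiplies $V$ by $e^c$, and hence $V(w)=1$.

The subdifferential of a finite maximum of smooth convex functions is the convex hull of the gradients of the maximizers. Here $\partial e^{v(B)}/\partial w_i=p_ie^{\bar w(B)}1\{i\in B\}$. So there are weights $\omega_{j,B}\ge0$, with $\sum_B\omega_{j,B}=1$ and supported on the maximizers for ring $j$ in (\ref{Vw}), such that
\begin{align}
\sum_{(j,B):\,i\in B}m_{j,B}=1\quad\text{for every }i,\qquad\text{where}\quad m_{j,B}=\ell_j\,\omega_{j,B}\,e^{\bar w(B)}. \label{kkt}
\end{align}
We call $B$ \emph{active} in ring $j$ if $\omega_{j,B}>0$. Every ring has an active set.

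\emph{Step 2: active sets are level sets.} Let $g(x)=-\log(1-x)/x$ on $(0,1)$. This function is strictly increasing, and $(1-x)g(x)<1<g(x)$. For disjoint nonempty sets $B$ and $D$, direct calculation gives
\begin{align}
v(B\cup D)-v(B)=x\big[g(x)-\bar w(B)+\bar w(D)\big],\qquad x=\frac{P(D)}{P(B\cup D)}. \label{merge}
\end{align}
Let $B$ be active in ring $j$. If $i\ge j$ and $i\notin B$, adding $i$ cannot increase $v$, so (\ref{merge}) gives $\bar w(B)-w_i>1$. If $i\in B$ and $B\ne\{i\}$, removing $i$ cannot increase $v$. With $x=p_i/P(B)$, this gives
\begin{align*}
\bar w(B)-w_i=(1-x)\big[\bar w(B\setminus\{i\})-w_i\big]\le(1-x)g(x)<1.
\end{align*}
If $B=\{i\}$, then $\bar w(B)-w_i=0$. In all cases,
\begin{align}
B=\{i\ge j:\ w_i>\bar w(B)-1\}. \label{level}
\end{align}

\emph{Step 3: active sets are intervals.} We claim that $w_1>\cdots>w_M$. Otherwise, let $i$ be the largest index with $w_i\le w_{i+1}$. By (\ref{level}), every active set that contains $i$ contains $i+1$. The sums in (\ref{kkt}) for $i$ and $i+1$ are equal, so no active set contains $i+1$ without $i$.

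Now take a set that is active in ring $i+1$. It does not contain $i$. It contains $i+1$ by (\ref{level}), because $w_{i+1}$ is the largest of $w_{i+1},\ldots,w_M$. This contradiction proves the claim. By (\ref{level}) again, every set active in ring $j$ has the form $[j,k]$.

\emph{Step 4: active intervals are ordered.} Suppose that $[j,k]$ and $[j',k']$ are active, with $j<j'\le k'<k$. Put $D=[k'+1,k]$. Adding $D$ to $[j',k']$ cannot increase $v$, and neither can removing $D$ from $[j,k]$. By (\ref{merge}) and the monotonicity of $w$,
\begin{align*}
g\Big(\frac{P(D)}{P([j',k])}\Big)\le\bar w([j',k'])-\bar w(D)\le\bar w([j,k'])-\bar w(D)\le g\Big(\frac{P(D)}{P([j,k])}\Big).
\end{align*}
This is impossible, since $g$ is strictly increasing and $P([j,k])>P([j',k])$.

We can therefore list the active intervals as $B_\nu=[j_\nu,k_\nu]$, with both endpoints nondecreasing in $\nu$. The sum $j_\nu+k_\nu$ increases strictly, so there are at most $2M-1$ of them. Since $w$ is decreasing, $\bar w(B_\nu)$ is nonincreasing in $\nu$.

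\emph{Step 5: the compander.} Let $u$ be continuous and piecewise linear with $u(0)=0$. Its $\nu$th piece has length $m_\nu=m_{j_\nu,B_\nu}$ and slope $\frac12e^{-\bar w(B_\nu)}$. Then $u$ is convex. The pieces with $j_\nu=j$ rise by $\ell_j/2=a_j-a_{j-1}$ in total, so the last of them ends at height $a_j$.

Fix a state $i$. By Step 4, the pieces with $i\in B_\nu$ are consecutive. The last of them is the last piece with $j_\nu=i$, and by (\ref{kkt}) their total length is one. They therefore form exactly the window that ends at $z_i=u^{-1}(a_i)$. Hence
\begin{align}
\sum_ip_i\int_{z_i-1}^{z_i}\log\big(2u'(s)\big)\,ds=-\sum_\nu m_\nu P(B_\nu)\bar w(B_\nu)=-\sum_\nu m_\nu\sum_{i\in B_\nu}p_iw_i=-\sum_ip_iw_i, \label{match}
\end{align}
where the last step uses (\ref{kkt}) again.

Thus $J(A)\ge-\sum_ip_iw_i$. Since $V(w)=1$, this number is also the upper bound of Lemma \ref{conv} at $w$. Combining this with (\ref{lower}), we have proved the following theorem.

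\begin{theorem}\label{finite}
If $A$ takes $M$ positive values, then
\begin{align}
\lim_{\lambda\to\infty}\big[C(\lambda A)-\log\lambda+h_N\big]=J(A)=\min_{w\in\mathbb R^M}\Big[\log V(w)-\sum_ip_iw_i\Big]. \label{dual}
\end{align}
The value $J(A)$ is attained by a convex compander with at most $2M-1$ linear pieces, used with the windows that end at $u^{-1}(a_i)$.
\end{theorem}

With these windows, the transmitter sends the largest point of $u(\Theta+\mathbb Z)$ that it can afford, with the sign $S$.

\subsection{Computing the Compander}

Only intervals are needed in (\ref{Vw}). The minimizer $w$ of Step 1 is the unique solution of the convex program
\begin{align}
\min_{w}\ \sum_{j=1}^M\ell_j\max_{j\le k\le M}P([j,k])\,e^{\bar w([j,k])}-\sum_ip_iw_i, \label{prog}
\end{align}
which involves $M(M+1)/2$ intervals. To see this, replace each maximum by the average with the weights $\omega_{j,B}$ of Step 1. This gives a smooth convex lower bound that agrees with the objective at $w$, and has zero gradient there by (\ref{kkt}). By strict convexity of the exponential, every other minimizer has the same means $\bar w(B_\nu)$. These means determine $w$, because an active interval starts at every $j$.

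After solving (\ref{prog}), one finds weights on the maximizing intervals that satisfy the linear equations (\ref{kkt}), and builds $u$ as in Step 5.

\subsection{General Energy Arrivals}

Let $p_{on}=\Pr(A>0)>0$. Let $A_+$ have the law of $A$ given $A>0$, and assume $\Ex|\log A_+|<\infty$.

For the lower bound, take a compander and windows that come within $\epsilon$ of $J(A_+)$. Send $X=\lambda Su(Z)$ when $A>0$ and $X=0$ otherwise. Let $O=1\{A>0\}$. By Lemma \ref{ach},
\begin{align*}
I(T;Y)\ge I(T;Y|O)-H(O|Y)\ge p_{on}\big[\log\lambda+J(A_+)-h_N-\epsilon\big]-H(O|Y).
\end{align*}
Since $u(Z)>0$, the test $|Y|>\sqrt\lambda$ recovers $O$ with vanishing error probability. So $H(O|Y)\to0$.

For the upper bound, fix $\delta\in(0,1)$ and a small $\eta>0$. Let $A_\eta$ have the law of $A$ given the event $\mathcal F=\{\eta\le A\le1/\eta\}$. Round it down to the grid $\{\eta(1+\delta)^m:m\ge0\}$, and call the result $\hat A$. Then $\hat A$ has a finite alphabet and $\hat A\le A_\eta\le(1+\delta)\hat A$. A transmitter that sees $\hat A$ can generate $A_\eta$ from private randomness, and adding this randomness to $T$ cannot decrease $I(T;Y)$. Hence $C(\lambda A_\eta)\le C(\lambda(1+\delta)\hat A)$.

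Now tell the receiver which of $\{A=0\}$, $\mathcal F$ and $\mathcal F'=\{A>0\}\setminus\mathcal F$ has occurred. By (\ref{mck}),
\begin{align*}
C(\lambda A)\le\Pr(\mathcal F)\,C(\lambda A_\eta)+\Ex\big[\log(1+\kappa\lambda A);\mathcal F'\big].
\end{align*}
Theorem \ref{finite} and dominated convergence give
\begin{align}
\limsup_{\lambda\to\infty}\big[C(\lambda A)-p_{on}(\log\lambda-h_N)\big]\le\Pr(\mathcal F)\big[J(\hat A)+\log(1+\delta)\big]+\Ex\big[\log(2A);\mathcal F'\big]. \label{trunc}
\end{align}

It remains to compare $J(\hat A)$ with $J(A_+)$. Let $u$ be the compander of Theorem \ref{finite} for $\hat A$, and extend it to the left by
\begin{align*}
\tilde u(z)=\delta\eta\,e^{2z}\quad(z\le0),\qquad\tilde u(z)=\delta\eta+(1-\delta)u(z)\quad(z\text{ in the domain of }u).
\end{align*}
For $a\ge\eta$, the inequality $u(z)\le a$ implies $\tilde u(z)\le a$. So $\rho_{\tilde u}(a)\ge\rho_u(a)+\log(1-\delta)$. Since $\rho_u$ is nondecreasing, $\Ex\rho_u(A_\eta)\ge J(\hat A)$, and $\rho_u(a)\ge J(\hat A)$ for $a>1/\eta$. For $0<a<\eta$, the window ending where $\tilde u=\delta a$ gives $\rho_{\tilde u}(a)\ge\log(4\delta a/e)$. Therefore
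\begin{align*}
J(A_+)\ge\Pr(A_+\ge\eta)\big[J(\hat A)+\log(1-\delta)\big]+\Ex\big[\log(4\delta A_+/e);A_+<\eta\big].
\end{align*}
The last term vanishes as $\eta\to0$, so $\limsup_{\eta\to0}J(\hat A)\le J(A_+)-\log(1-\delta)$. Letting $\eta\to0$ and then $\delta\to0$ bounds the left side of (\ref{trunc}) by $p_{on}J(A_+)$.

Finally, (\ref{mck}) gives $\Cb(\lambda A)=p_{on}\Ex\log(\kappa\lambda A_+)+o(1)$. We have proved our main result, which contains (\ref{headline}).

\begin{theorem}\label{general}
Let the arrivals be i.i.d., with $p_{on}>0$ and $\Ex|\log A_+|<\infty$. As $\lambda\to\infty$,
\begin{align}
C(\lambda A)=p_{on}\big[\log\lambda+J(A_+)-h_N\big]+o(1)=\Cb(\lambda A)-p_{on}\,G(A_+)+o(1).
\end{align}
Companded lattice strategies achieve this rate up to $o(1)$.
\end{theorem}

\section{The Value of Side Information}

\subsection{The Loss at High SNR}

By (\ref{Gbound}), the loss $G$ is at most $\log(e/2)$. For lower bounds, put $w_i=-\log(2a_i)$ in (\ref{dual}). This gives $G(A)\ge-\log V(w)$ for every finite positive alphabet.

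First, Jensen's inequality gives $e^{v(B)}\le\sum_{i\in B}p_i/(2a_i)$. So the $j$th maximum in (\ref{Vw}) is at most $\sum_{i\ge j}p_i/(2a_i)$. If $M\ge2$, this is strict for $j=1$: a proper subset omits a positive term, and Jensen's inequality is strict for the full set. Since $\sum_j\ell_j\sum_{i\ge j}p_i/(2a_i)=1$, we get $V(w)<1$ and $G(A)>0$.

For a general positive $A$, let $G_2(a,a')$ be the loss of the uniform law on $\{a,a'\}$. It is continuous, by the monotonicity and scaling of $J$. Every compander satisfies
\begin{align*}
\tfrac12\rho_u(a)+\tfrac12\rho_u(a')\le\tfrac12\log(2a)+\tfrac12\log(2a')-G_2(a,a').
\end{align*}
Averaging over independent copies $A,A'$ gives $G(A)\ge\Ex\,G_2(A,A')$. This is positive unless $A$ is constant.

Next, take $a_i=e^{i\delta}$ and $p_i=1/M$, with the same choice of $w$. A set $B\subset[j,M]$ with $m$ elements has $\bar w(B)\le w_j-(m-1)\delta/2$. Since $me^{-m\delta/2}\le2/(e\delta)$,
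\begin{align*}
e^{v(B)}\le\frac{m\,e^{-(m-1)\delta/2}}{2a_jM}\le\frac2e\cdot\frac{e^{\delta/2}}{2a_jM\delta}.
\end{align*}
Also $\ell_1=2a_1$, and $\ell_j\le2a_j\delta$ for $j\ge2$. Hence $V(w)\le\frac2e\,e^{\delta/2}\big(1+\frac1{M\delta}\big)$. Choosing $\delta=M^{-1/2}$ completes the proof of the following theorem.

\begin{theorem}\label{loss}
If $A>0$ and $\Ex|\log A|<\infty$, then $0\le G(A)\le\log(e/2)$, and $G(A)=0$ if and only if $A$ is constant. If $A$ is uniform on $\{e^{i/\sqrt M}:1\le i\le M\}$, then
\begin{align}
G(A)\ge\log\frac e2-\frac3{2\sqrt M}.
\end{align}
In particular, $\sup_AG(A)=\log(e/2)$.
\end{theorem}

\subsection{The Loss at Finite SNR}

At finite SNR the bound (\ref{lower}) is poor for weak arrivals. We repair it by using the clipping in (\ref{scheme}), and by shifting the compander or widening the decoding kernel.

Fix $c\ge0$ and $\sigma>0$. Let $u(z)=e^{2z}-c$ on $\{z:e^{2z}\ge c\}$, and define $z(a)$ by $u(z(a))=a+2\sigma$. This gives a window provided that
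\begin{align}
a\ge(e^2-1)c-2\sigma. \label{fits}
\end{align}
Put $\alpha=(a+c)/\sigma$. The integral of $\log(2u')$ over the window is $\log(4\sigma(\alpha+2))-1$. With the substitution $y=(u(s)-a)/\sigma$, the clipping term in (\ref{Ra}) is at most
\begin{align}
\frac14\int_0^2\frac{y^2}{\alpha+y}\,dy\le\frac2{3\alpha+4}\le\log\frac{\alpha+2}{\alpha+\beta},\qquad\beta=\frac2{\sqrt e}. \label{clip}
\end{align}
The first inequality is Jensen's, for the concave function $y/(\alpha+y)$ and the density $y/2$ on $(0,2)$, whose mean is $4/3$.

For the second inequality, the right side minus the left side vanishes at $\alpha=0$ and as $\alpha\to\infty$. Its derivative has the sign of
\begin{align*}
6(\alpha+2)(\alpha+\beta)-(2-\beta)(3\alpha+4)^2 .
\end{align*}
This quadratic has leading coefficient $9\beta-12<0$ and constant term $28\beta-32>0$. So the difference first increases and then decreases on $[0,\infty)$, and it is nonnegative.

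Substituting (\ref{clip}) in (\ref{Ra}), we obtain
\begin{align}
R(a)\ge\log\frac{4(a+c+\beta\sigma)}{\sigma\sqrt{2\pi}}-1-\frac1{2\sigma^2}. \label{Rlow}
\end{align}
We make two choices with $c+\beta\sigma=1/\kappa$.

If $c=0$ and $\sigma=1/(\beta\kappa)$, then (\ref{fits}) holds for all $a\ge0$, and (\ref{Rlow}) becomes $R(a)\ge\log(1+\kappa a)-\gamma$, where
\begin{align}
\gamma=1+\frac4{\pi e^2}-\log\frac8{\sqrt{2\pi e}}=0.5118\ldots\text{ nats}<0.74\text{ bits}.
\end{align}
If $\sigma=1$ and $c=1/\kappa-\beta=0.8533\ldots$, then (\ref{Rlow}) becomes $R(a)\ge\log(1+\kappa a)-\log(e/2)$. The right side of (\ref{fits}) is now $3.451\ldots$, which is less than $\sqrt{12}$.

Lemma \ref{ach} and (\ref{mck}) now give the bounds in the next theorem. Its last claim follows from Theorems \ref{general} and \ref{loss}, by scaling up the laws of Theorem \ref{loss}.

\begin{theorem}\label{allsnr}
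Let the arrivals be stationary and ergodic with $\Ex\log(1+A)<\infty$. The capacity $C$ with causal information at the transmitter only satisfies
\begin{align}
\Ex\log(1+\kappa A)-\gamma\le C\le\Cb(A)\le\Ex\log(1+\kappa A).
\end{align}
If $E\ge12$ almost surely, $\gamma$ can be replaced by $\log(e/2)$. Over i.i.d.\ arrivals with $E\ge12$, the supremum of $\Cb(A)-C$ is exactly $\log(e/2)$.
\end{theorem}

The condition $E\ge12$ is a peak SNR of about $10.8$ dB. In both schemes, the strategy distribution and the decoding metric do not depend on the arrival statistics; only the rate does. The bounds also limit the combined gain from feedback, perfect energy forecasts and receiver side information.

\subsection{Lookahead at the Transmitter}\label{seclook}

Suppose that time is divided into blocks of $L$ channel uses, and that the transmitter learns the i.i.d.\ arrivals of a block at its start. This is Shannon's model with vector symbols. Let $C_L(A)$ be its capacity per channel use.

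For a lower bound, let $A>0$ with $\Ex|\log A|<\infty$. We use a Poisson process as the strategy, in the spirit of Li and El Gamal \cite{LEG}. Let $T$ be a Poisson process on $(\mathbb R\setminus\{0\})^L$ with intensity
\begin{align*}
\mu(x)=\frac{L!}{L^L}\prod_{l=1}^L\frac1{2|x_l|}.
\end{align*}
Among the points of $T$ with $|x_l|\le A_l$ for all $l$, send the one that minimizes $\sum_l\log(A_l/|x_l|)$, and call the minimum $\Delta$. In the coordinates $\log(A_l/|x_l|)$, the intensity is the constant $L!/L^L$. Thus $\Pr(\Delta>s)=\exp(-(s/L)^L)$, and $\Ex\Delta\le L$ by Jensen's inequality.

The metric $r(T,y)=\sum_{x\in T}\phi(y-x)/\mu(x)$ has mean one, by Campbell's formula. We keep only the term $x=X$ and apply Lemma \ref{metric}. Since $L!\le eL^{L+1/2}e^{-L}$,
\begin{align}
L\,C_L(A)\ge L\,\Ex\log(\kappa A)-L-\log\frac{L!}{L^L}\ge L\,\Ex\log(\kappa A)-1-\tfrac12\log L. \label{poisson}
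\end{align}

For an upper bound, let $A$ take the values $0<a_1<\cdots<a_M$, with $M\ge2$. We apply Lemma \ref{conv} to the states $\mathbf i=(i_1,\ldots,i_L)$, the boxes $\mathcal X_{\mathbf i}=\prod_l[-a_{i_l},a_{i_l}]$, and $w_{\mathbf i}=-\sum_l\log(2a_{i_l})$. The function
\begin{align*}
F(x)=\sum_{\mathbf i:\,x\in\mathcal X_{\mathbf i}}p_{\mathbf i}\,e^{w_{\mathbf i}}
\end{align*}
is the density of an input that is uniform on its box. Outside the support of $F$, we have $f_w=0$.

Fix $x$ with $F(x)>0$. Under the posterior law $p_{\mathbf i}e^{w_{\mathbf i}}1\{x\in\mathcal X_{\mathbf i}\}/F(x)$, the coordinates $i_l$ are independent. Let $n(x)$ be the number of $l$ with $|x_l|\le a_1$. These coordinates share one nondegenerate law, proportional to $p_i/a_i$. By the Berry--Esseen theorem, the posterior probability that $w_{\mathbf i}$ lies in any given unit interval is at most
\begin{align*}
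\epsilon(x)=b_0/\sqrt{1+n(x)},
\end{align*}
where $b_0$ depends only on the law of $A$. Summing over the intervals $[s+m,s+m+1)$ for $m\ge0$ gives
\begin{align*}
P\big(\{\mathbf i:\ x\in\mathcal X_{\mathbf i},\ w_{\mathbf i}\ge s\}\big)\le2F(x)\epsilon(x)e^{-s}\qquad\text{for all }s.
\end{align*}

Let $B$ be any set in the definition of $f_w(x)$, and put $s_0=\log(2F(x)\epsilon(x)/P(B))$. Conditionally on $B$, the probability that $w_{\mathbf i}\ge s$ is at most $e^{s_0-s}$. So $\bar w(B)\le s_0+1$, which means that $f_w(x)\le2eF(x)\epsilon(x)$.

Under $F$, the count $n(x)$ is binomial with parameters $L$ and $\theta=\Ex[a_1/A]$. The mean of $1/(1+n(x))$ is therefore at most $1/(L\theta)$. By Jensen's inequality, $\int f_w\le2eb_0/\sqrt{L\theta}$. Lemma \ref{conv}, (\ref{poisson}) and (\ref{mck}) now give the following theorem.

\begin{theorem}\label{look}
Let the arrivals be i.i.d., and let $A$ take finitely many values, all positive and at least two in number. There is a constant $b$, depending only on the law of $A$, such that for every $L\ge1$,
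\begin{align}
\frac{\log L-b}{2L}\le\liminf_{\lambda\to\infty}\big[\Cb(\lambda A)-C_L(\lambda A)\big]\le\limsup_{\lambda\to\infty}\big[\Cb(\lambda A)-C_L(\lambda A)\big]\le\frac{\log L+2}{2L}.
\end{align}
The last inequality holds for every $A>0$ with $\Ex|\log A|<\infty$.
\end{theorem}

Thus the loss $G$ is due to causality: a transmitter with a long forecast avoids it without any help for the receiver. The rate $(\log L)/(2L)$ is also the redundancy that Sriramu and Wagner \cite{SW} found for the exact synthesis of non-singular channels.

\section{Two-Level Energy Arrivals}

For the on-off arrivals of \cite{OU11}, $A_+$ is a constant $a$, and Theorem \ref{general} gives $C(\lambda A)=p_{on}\log(\kappa\lambda a)+o(1)$. The capacities with and without receiver side information therefore merge at high SNR. By Theorem \ref{loss}, this fails as soon as there are two positive levels.

Let $0<a_1<a_2$ have probabilities $1-p$ and $p$. By (\ref{kkt}), the pieces of the optimal compander for $\{1\}$, $\{1,2\}$ and $\{2\}$ have lengths $m$, $1-m$ and $m$, for some $m\in(0,1]$. If the first piece rises by $x/2$, the left side of (\ref{match}) is
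\begin{align*}
(1-p)m\log\frac xm+(1-m)\log\frac{\ell_1-x}{1-m}+pm\log\frac{\ell_2}m .
\end{align*}
Hence $J(A)$ is the maximum of this expression. Maximizing over $x$ leaves
\begin{align*}
(1-pm)\log\frac{\ell_1}{1-pm}+pm\log\frac{\tau\ell_2}{pm},\qquad\tau=p(1-p)^{(1-p)/p}.
\end{align*}
This is concave in $m$, with stationary point $pm=\tau\ell_2/(\ell_1+\tau\ell_2)$. Imposing $m\le1$, we find that $C(\lambda A)=\log(\kappa\lambda a_{\rm eff})+o(1)$, where
\begin{align}
a_{\rm eff}=\begin{cases}a_1+\tau(a_2-a_1),&\text{if } a_2-a_1\le(1-p)^{-1/p}a_1,\\[2pt] a_1^{1-p}(a_2-a_1)^p,&\text{otherwise.}\end{cases}
\end{align}
An informed receiver would have $a_1^{1-p}a_2^p$ in place of $a_{\rm eff}$. For example, if $p=1/2$ and $a_2\le5a_1$, then $a_{\rm eff}=(3a_1+a_2)/4$. At $a_2=3a_1$ the loss is $\log(2/\sqrt3)$, or about $0.21$ bits.

We can also complete the comparison with an unlimited battery at high SNR. Its capacity is $\frac12\log(1+\lambda^2\Ex[E])$ \cite{OU12}. For two levels, and more generally for any $E>0$ with finite mean and integrable logarithm, Theorem \ref{general} shows that the gain from the battery tends to
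\begin{align}
\frac12\log\frac{\pi e}2+\frac12\big(\log\Ex[E]-\Ex\log E\big)+G(A).
\end{align}
The three terms come from lifting the peak constraint, averaging the arrivals, and removing the loss due to causality.

\section{Conclusion}

We found the high-SNR capacity of the batteryless energy harvesting AWGN channel for i.i.d.\ arrivals whose nonzero part has an integrable logarithm. The optimization over all Shannon strategies reduces to the choice of one compander. The worst-case loss relative to an informed receiver is exactly $\log_2(e/2)$ bits, both in the high-SNR limit and over all laws with $E\ge12$.

We have not determined the optimal strategies at finite SNR. When arbitrarily weak arrivals are allowed, our results place the worst-case loss between $\log_2(e/2)$ and $0.74$ bits, and its exact value remains open.

\end{document}
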